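\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}
\newcommand{\LAT}{\mathrm{LAT}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RES}{\mathrm{RES}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\begin{frontmatter}

\title{The Capacity Cost of Greedy Load Management in Layered Anycast CDNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Content Distribution Network (CDN) that uses anycast cannot choose a server for each request. In the FastRoute architecture it keeps a few nested anycast layers, and each node greedily sends traffic to the next layer when its own load is high. We compare this design with a central controller that may assign any request to any of $N$ sites, in a fluid model where latency is a metric. Suppose that the sites have bounded doubling dimension and that anycast picks a nearest site. For every $k\le\log_2N$ we construct $k$ layers on which the long-run latency of the greedy heuristic is within a factor $1+\varepsilon$ of the controller's optimum, apart from an additive term proportional to the distance between clients and their DNS resolvers. This holds for all bounded time-varying demands, all gains and all constant feedback delays. With $O(\sigma kN^{1/k})$ times the controller's capacity, the time-averaged load of every proxy stays within its capacity. Here $\sigma$ is a given bound on the coupling between nodes, and equals $1$ when clients and resolvers coincide. Conversely, on every large unit-capacity network of bounded growth, any scheme with $k$ addresses and a constant latency ratio needs $\Omega(kN^{1/k})$ times that capacity, even under central control. In arbitrary metrics the heuristic attains the ratio $(1+\varepsilon)(2k-1)$ with the same order of capacity. A ratio of order $k$ is unavoidable there with capacity factor $O(kN^{1/k})$, for $k\le\log_2N/\log_2\log_2N$.
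\end{abstract}

\end{frontmatter}

\section{Introduction}

A Content Distribution Network (CDN) tries to serve each request at a nearby proxy without overloading any proxy. One approach gives every proxy its own address and lets a global mapping system assign users to proxies \cite{maggs}. Anycast is a simpler alternative: many proxies share an address, and Internet routing decides which of them a user reaches. Routing, however, takes no account of load.

Several remedies have been studied. Alzoubi \emph{et al.} \cite{alzoubi} steer anycast routes from a central controller, and Rizvi \emph{et al.} \cite{rizvi} prepare changes of route announcements for use under attack. \emph{FastRoute} \cite{fastroute} leaves routing alone. It arranges the proxies in nested layers, each with one anycast address. When a proxy is heavily loaded, the DNS server next to it sends some of its queries to the next layer, which has fewer and larger proxies. The nodes exchange no load information.

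Sinha \emph{et al.} \cite{sinha} gave a model of this system with one primary layer and a data center. They designed a dual algorithm that finds the best redirection probabilities with the help of control packets, and they analyzed the greedy heuristic used in production. A DNS query and the request that follows it may reach different nodes, so the heuristic can leave a proxy in an overload that its own DNS server cannot remove. They ruled this out for loads in a certain polytope, and for all loads in a two-node system with equal thresholds and self-correlations above $1/2$.

That analysis takes the layers as given. It leaves aside the question on which the choice of architecture rests: \emph{can a few anycast addresses and a local rule do as well as a global mapping system, and at what cost?} We give the model a metric, allow $k$ primary layers, and answer this question. Let $N$ be the number of sites and let $1\le k\le\log_2N$. Our contributions are as follows.

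\begin{itemize}
\item In Section \ref{greedy} we construct layers for any network of bounded doubling dimension. With nearest-site routing, the control law of \cite{sinha} on these layers has long-run latency within $1+\varepsilon$ of the optimal assignment recomputed at every instant, apart from a term for client--resolver distances (Theorem \ref{main}). If routing inflates distances by a factor $\chi$, the ratio is $(1+\varepsilon)\chi^2$, still independent of $k$. This bound assumes neither convergence nor high self-correlation.

\item These layers need $O(\sigma kN^{1/k})$ times the capacity of the benchmark to keep time-averaged loads feasible, where $\sigma$ is a given bound on inter-node coupling. On unit-capacity networks of bounded growth with nearby resolvers, we obtain $\sigma=O(1/\rho)$ for \emph{any} positive lower bound $\rho$ on the self-correlations, without knowing the correlation matrices (Theorem \ref{growth}).

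\item In Section \ref{lower} we show that the factor $\Omega(kN^{1/k})$ is necessary for a constant latency ratio on \emph{every} large unit-capacity network of bounded growth (Theorem \ref{caplower}). The bound allows arbitrary routing and a central controller that knows the demand. On these networks, when clients and resolvers coincide, coordination can therefore save only a constant factor.

\item In arbitrary metrics with nearest-site routing, the heuristic attains the ratio $(1+\varepsilon)(2k-1)$ (Theorem \ref{general}). With capacity factor $O(kN^{1/k})$, no scheme with $k\le\log_2N/\log_2\log_2N$ addresses can guarantee a ratio $o(k)$ (Theorem \ref{stretchlower}).
\end{itemize}

The closest latency guarantees concern online transportation. Sending each request to the nearest server with spare room is $g/(g-2)$-competitive when capacities are multiplied by an integer $g\ge3$ \cite{caragiannis,arndt}, a line of work begun in \cite{kp}. There, a request may use any of the $N$ servers and the algorithm knows which ones are full. Here a request has only $k+1$ possible destinations, and a node sees only its own load. Assignment with few options is also studied as process flexibility \cite{jordan,li}, where the usual objective is the amount of random demand served.

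Several of our tools are borrowed. The layers of Theorem \ref{general} are the hierarchy of Thorup and Zwick \cite{tz}. Under central control that theorem would follow quickly from their work, and its new content is that the local heuristic suffices. The layers of Theorem \ref{main} use density nets \cite{cdg}, farthest-first traversal \cite{gonzalez} and the idea of well-separated pairs \cite{ck}. Lemma \ref{local}(a) adapts the no-regret property of continuous-time exponential weights \cite{sorin}. Charging displaced requests to those that filled an enlarged server goes back to \cite{kp}.

\section{System Model}\label{model}

\textbf{Sites and Layers:} Latency is a metric $d$ on a set $X$ of locations. The CDN has a set $V\subseteq X$ of $N\ge2$ \emph{sites}, one of which is a data center $o$ of unlimited capacity. The \emph{layers} are sets
\[
V=L_1\supseteq L_2\supseteq\dots\supseteq L_k\supseteq L_{k+1}=\{o\}.
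\]
A \emph{node} is a pair $n=(i,s)$ with $i\le k$ and $s\in L_i$. It consists of a DNS server and a proxy. The architecture of \cite{sinha} has $k=1$. We write $B(y,r)$ and $B^\circ(y,r)$ for the sets of \emph{sites} at distance at most $r$, and less than $r$, from $y$.

\textbf{Anycast Addressing:} The address of layer $i$ takes a packet from $u\in X$ to a site $p_i(u)\in L_i$. The operator does not control the maps $p_i$. We assume only that they have \emph{inflation} at most $\chi\ge1$:
\[
d(u,p_i(u))\le\chi\,d(u,L_i).
\]
Nearest-site routing, with arbitrary tie-breaking, is the case $\chi=1$. Put $n_i(u)=(i,p_i(u))$.

\textbf{Demand:} There are finitely many classes of requests. Class $a$ has a client location $u_a\in X$, a resolver location $w_a\in X$, and a measurable arrival rate $A_a(t)\ge0$. We assume $\sum_aA_a(t)\le A_{\max}$ for some finite $A_{\max}>0$. No design below depends on $A_{\max}$.

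\textbf{Control actions:} The query of a request with resolver $w$ first reaches the DNS server of $n_1(w)$. A node $n=(i,s)$ \emph{admits} a query with probability $x_n(t)$, by returning the address of layer $i$. Otherwise it refers the query to layer $i+1$. The last layer admits everything. A request admitted at layer $i$ is served at $p_i(u)$, where $u$ is its client. Thus the decision is made at $p_i(w)$, while the load falls on $p_i(u)$.

\textbf{System Equations:} With $x_{(k+1,o)}=1$, the fraction of queries from $w$ admitted at layer $j$ is
\[
q_j(w,t)=x_{n_j(w)}(t)\prod_{i<j}\bigl(1-x_{n_i(w)}(t)\bigr).
\]
The traffic admitted by $(i,s)$ that lands on $(i,s')$, and the load of a proxy, are
\[
F^i_{ss'}(t)=\sum_{a:\ p_i(w_a)=s,\ p_i(u_a)=s'}A_a(t)\,q_i(w_a,t),
\qquad
S_{(i,s')}(t)=\sum_{s\in L_i}F^i_{ss'}(t).
\]
Each node has a \emph{set-point} $\tau_n>0$ and runs the greedy heuristic
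\begin{equation}\label{law}
\dot x_n(t)=-\beta_nR(x_n(t))\bigl(S_n(t-h_n)-\tau_n\bigr),\qquad 0<x_n(0)<1.
\end{equation}
The gains $\beta_n>0$, delays $h_n\ge0$ and initial values are arbitrary, and $S_n(t)=0$ for $t<0$. The \emph{logistic law} $R(x)=x(1-x)$ is the one in \cite{sinha}. We also treat the \emph{capped law}, in which $R(x)=x$ and $x_n$ is held at $1$ while the right side of \eqref{law} would take it above $1$. Our results apply to every absolutely continuous solution.

\textbf{Inter-node coupling:} Normalizing the nonzero rows of $F^i(t)$ gives the correlation matrix $C^i(t)$ of layer $i$. Its diagonal entries are the \emph{self-correlations}. An \emph{envelope} is a family of nonnegative matrices $E^1,\dots,E^k$ with diagonal entries at least $1$. A trajectory \emph{respects} it if
\begin{equation}\label{env}
F^i_{ss'}(t)\le E^i_{ss'}F^i_{ss}(t)\qquad\text{for all }i,s,s',t.
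\end{equation}
The \emph{spill factor} $\sigma$ is the largest row sum of the $E^i$. If clients and resolvers coincide, we may take $\sigma=1$. If the correlation matrices are constant and known, as in \cite{sinha}, with self-correlations at least $\rho>0$, then $E^i_{ss'}=C^i_{ss'}/C^i_{ss}$ gives $\sigma\le1/\rho$.

\section{An Optimization Framework}

\subsection{A Flash Crowd: An Example}

Put sites at the points $0,1,\dots,N-1$ of a line, with $o=0$. Suppose that an integer demand $m\le u$ appears at site $u$. A mapping system with one unit of capacity per site spreads it over $m$ adjacent sites, at total latency less than $m^2/2$. With one primary layer, the demand can be served only at $u$ or at $o$. If the proxy at $u$ has capacity at most $m/2$, the total latency is at least $mu/2$. A constant latency ratio thus needs capacity of order $u$ at site $u$, and of order $N^2$ in all. No choice of redirection probabilities avoids this.

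Intermediate layers give the excess traffic nearer places to go. They also create a difficulty. A node offloads a random fraction of its queries, so it may evict nearby clients to make room for distant ones, and this can recur at every layer.

\subsection{Mathematical formulation}

The benchmark has capacity $T_v\in(0,\infty)$ at each site $v\ne o$, and $T_o=\infty$. Write $T(U)=\sum_{v\in U}T_v$ and $W=T(V\setminus\{o\})$. At each instant the benchmark solves the following problem.
\begin{framed}
\[
\OPT(t)=\min_{\pi\ge0}\ \sum_{a,v}\pi_{av}\,d(u_a,v)
\]
subject to $\sum_v\pi_{av}=A_a(t)$ for all $a$, and $\sum_a\pi_{av}\le T_v$ for all $v$.
\end{framed}
The latency of the layered CDN and the total client--resolver distance are
\[
\LAT(t)=\sum_{a,j}A_a(t)q_j(w_a,t)\,d(u_a,p_j(u_a)),
\qquad
\RES(t)=\sum_aA_a(t)\,d(u_a,w_a).
\]
We count the distance from client to proxy, and not the time spent in lookups or queues. The heuristic is \emph{$\alpha$-competitive} if every trajectory satisfies
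\begin{equation}\label{comp}
\int_0^t\LAT\le\alpha\int_0^t(\OPT+2\,\RES)+O(1).
\end{equation}
Proxy capacities $c_n$ \emph{suffice} for a trajectory if, for every node $n$,
\begin{equation}\label{suff}
\int_{t_0}^tS_n\le c_n(t-t_0)+O(1)\qquad(t\ge t_0).
\end{equation}
We require \eqref{suff} for $t_0=0$ under the logistic law, and for all $t_0\ge0$ under the capped law. In both displays, $O(1)$ is independent of $t$ and $t_0$. Condition \eqref{suff} permits temporary overloads. It excludes a steady state with $S_n>c_n$, and under the capped law it bounds the backlog of each proxy for all time. The \emph{capacity factor} is $\gamma=\sum_nc_n/W$.

We use two standard geometric conditions. The network has (doubling) \emph{dimension} at most $D$ if every set of sites of diameter at most $r$ is a union of at most $2^D$ sets of diameter at most $r/2$. It is then a union of at most $(2r/r')^D$ sets of diameter at most $r'$, for $0<r'\le r$. Any set of sites in the plane or on a sphere has bounded dimension.

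The network is \emph{uniform of growth $\kappa$} if $T_v=1$ for $v\ne o$, and $|B(y,2r)|\le\kappa|B(y,r)|$ for all sites $y$ and all $r>0$ \cite{kr}. Grids are examples. Such a network has dimension $O(\log\kappa)$ \cite{gkl}.

\section{The Greedy Load-Management Heuristic}\label{greedy}

\subsection{Analysis of a Single Node}

We need only two facts about \eqref{law}. Over time, a node offloads only to the extent that its proxy is busy. It also limits the traffic that it sends to its own proxy.

\begin{framed}
\begin{lemma}\label{local}
Let $n=(i,s)$ be a node. Along any trajectory:

(a) For $0\le m<\tau_n$,
\[
(\tau_n-m)\int_0^t(1-x_n)\le\int_0^t(S_n-m)^++\frac1{\beta_n}\ln\frac1{x_n(0)}.
\]

(b) $\int_{t_0}^tF^i_{ss}\le\tau_n(t-t_0)+O(1)$, for the same $t_0$ as in \eqref{suff}.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix \ref{pf-local}.
\end{proof}

\subsection{Avoiding Locally Uncontrollable Overload}

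In \cite{sinha} the set-point of a node equals its capacity. We separate the two, and give each proxy room for the traffic that other DNS servers send to it:
\begin{equation}\label{cap}
c_{(i,s')}=\sum_{s\in L_i}E^i_{ss'}\,\tau_{(i,s)}.
\end{equation}

\begin{framed}
\begin{lemma}\label{load}
The capacities \eqref{cap} suffice for every trajectory that respects the envelope, and $\sum_nc_n\le\sigma\sum_n\tau_n$.
\end{lemma}
\end{framed}
\begin{proof}
By \eqref{env}, $S_{(i,s')}\le\sum_sE^i_{ss'}F^i_{ss}$. Integrate and apply Lemma \ref{local}(b). Summing \eqref{cap} over all nodes gives the second claim.
\end{proof}

\subsection{From Local Decisions to Global Latency}

We next state what we need from the geometry. A \emph{certificate} with parameters $\alpha,\mu,M\ge1$ assigns to each node $n=(i,s)$ a mass $m_n>0$, a length $\Delta_n\ge0$ and a set of sites $\Gamma_n$, such that:
\begin{itemize}
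\item[(C1)] $T(\Gamma_n)\le Mm_n$ and $T\bigl(B^\circ(s,\Delta_n/2)\bigr)\le m_n$.
\item[(C2)] For all $w\in X$, $v\in V$ and $1\le j\le k+1$,
\[
d(w,L_j)\le\alpha\,d(w,v)+\mu\sum_{i<j}\Delta_{n_i(w)}\,\mathbf 1\bigl[v\in\Gamma_{n_i(w)}\bigr].
\]
\end{itemize}
Think of $v$ as the site that the benchmark uses for a request. By (C2), offloading at $n$ carries a penalty, of order $\Delta_n$, only if $v\in\Gamma_n$. By (C1) there are few such requests. Moreover, if the proxy at $n$ is busy, the benchmark must serve most of its traffic at distance at least $\Delta_n/2$ from $s$. That traffic pays the penalties.

\begin{framed}
\begin{lemma}\label{charge}
Given a certificate and $0<\theta<1$, set $\tau_n=(1+2\chi M\mu/\theta)\,m_n$. Then the heuristic is $\dfrac{\chi\alpha+\theta}{1-\theta}$-competitive.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix \ref{pf-charge}.
\end{proof}

\subsection{Placing the Layers}

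In this subsection $0<\varepsilon\le1$ and $1\le k\le\log_2N$. The following theorem is our main result.

\begin{framed}
\begin{theorem}\label{main}
Let the network have dimension at most $D$ and arbitrary capacities $T_v$, and let $\chi\ge1$. There are layers and set-points with the following properties.

1) For every routing of inflation at most $\chi$, the greedy heuristic is $(1+\varepsilon)\chi^2$-competitive.

2) For any envelope with spill factor $\sigma$, the capacities \eqref{cap} suffice for every trajectory that respects it, and
\[
\gamma\le(2\chi/\varepsilon)^{O(D+1)}\;\sigma\,kN^{1/k}.
\]
\end{theorem}
\end{framed}
\begin{proof}
See Appendix \ref{pf-main}.
\end{proof}

The construction is deterministic, and all nodes of a layer have the same set-point. Each layer starts from a sparse set of \emph{anchors}, with one near every region that holds enough benchmark capacity. Anchors alone allow a request to take a small detour at each of many layers. We therefore add, wherever two anchors lie at distance $\ell$, a fine net of the sites within a multiple of $\ell$ of them. This enlarges the layer by a constant factor and keeps the detours from accumulating.

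\subsubsection*{Special Case: Networks of Bounded Growth}

Here we can supply the envelope as well. Call the resolvers \emph{$\nu$-local} if, for each class $a$, there are a site $y$ and a radius $\delta\ge0$ with $d(u_a,y)\le\delta$, $d(w_a,y)\le\delta$ and $|B(y,\delta)|\le\nu$.

\begin{framed}
\begin{theorem}\label{growth}
Let the network be uniform of growth $\kappa$, and let $\chi,\nu\ge1$ and $0<\rho\le1$. There are layers, set-points and capacities with
\[
\gamma=O_{\kappa,\chi,\varepsilon}\bigl(\nu\rho^{-1}kN^{1/k}\bigr)
\]
such that the following holds for every routing of inflation at most $\chi$. The heuristic is $(1+\varepsilon)\chi^2$-competitive, and the capacities suffice whenever the resolvers are $\nu$-local and all self-correlations remain at least $\rho$.
\end{theorem}
\end{framed}
\begin{proof}
See Appendix \ref{pf-growth}.
\end{proof}

The correlation matrices may be unknown and may change with time. The condition on self-correlations holds, for example, if at all times a fraction at least $\rho$ of each resolver's traffic comes from clients at the resolver's own location.

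\subsubsection*{Arbitrary Metrics}

\begin{framed}
\begin{theorem}\label{general}
In any metric with nearest-site routing, there are layers and set-points for which the heuristic is $(1+\varepsilon)(2k-1)$-competitive. For any envelope with spill factor $\sigma$, the capacities \eqref{cap} suffice for every trajectory that respects it, and $\gamma\le14\,\varepsilon^{-1}\sigma\,kN^{1/k}$.
\end{theorem}
\end{framed}
\begin{proof}
See Appendix \ref{pf-general}.
\end{proof}

\section{Lower Bounds}\label{lower}

We now drop every restriction except the number of addresses. A \emph{$k$-address system} gives each site $s\ne o$ a capacity $c(s)\ge0$, and each site $u$ a fixed list $\Pi(u)\subseteq V\setminus\{o\}$ of at most $k$ sites. Its capacity factor is $\gamma=\sum_{s\neq o}c(s)/W$. We consider only constant demands, with clients located at sites. The system has \emph{stretch} $\alpha\ge1$ if, for every such demand, the traffic of each $u$ can be split over $\Pi(u)\cup\{o\}$ within the capacities and with total latency at most $\alpha\,\OPT$. The split may depend on the entire demand.

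This class includes layered CDNs. Suppose that one is $\alpha$-competitive and that its capacities suffice when clients and resolvers coincide. List the sites $p_i(u)$ for $u$, and add up the capacities of the nodes at each site. For a constant demand, any limit point of the time-averaged flows is a feasible split with latency at most $\alpha\,\OPT$.

\begin{framed}
\begin{theorem}\label{caplower}
Consider a $k$-address system of stretch $\alpha$ on a uniform network of growth $\kappa$ with $N\ge(e\kappa)^2$. Put $G=2\gamma\,\kappa^{1+\lceil\log_2(2\alpha)\rceil}$. Then
\begin{equation}\label{entropy}
k\ln\Bigl(1+\frac Gk\Bigr)+G\ln\Bigl(1+\frac kG\Bigr)\ge\ln\frac N{e\kappa}.
\end{equation}
In particular, $\gamma=\Omega_{\kappa,\alpha}(kN^{1/k})$ for $k\le\log_2N$. For fixed $\kappa$ and $\alpha$, a bounded capacity factor requires $k=N^{\Omega(1)}$.
\end{theorem}
\end{framed}
\begin{proof}
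See Appendix \ref{pf-caplower}.
\end{proof}

Together with Theorem \ref{main}, this determines the order of the capacity cost.

\begin{framed}
\begin{corollary}
Fix $\kappa$ and $\alpha>1$, and let clients and resolvers coincide. On every uniform network of growth $\kappa$ with $N\ge(e\kappa)^2$, and for every $k\le\log_2N$, the least capacity factor that allows latency ratio $\alpha$ is $\Theta(kN^{1/k})$. This is true both for centrally controlled $k$-address systems and for the greedy heuristic on $k$ layers with nearest-site routing.
\end{corollary}
\end{framed}

Thus one primary layer costs a factor of order $N$, two cost $\sqrt N$, and $\lfloor\log_2N\rfloor$ cost $\log N$. Our last result shows that Theorem \ref{main} needs a geometric assumption.

\begin{framed}
\begin{theorem}\label{stretchlower}
For each $p\ge1$ there is a network with $N=16^p+1$ sites on which every $k$-address system with capacity factor $\gamma$ and stretch $\alpha$ satisfies
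\[
\alpha>\frac p{32\,\lceil\log_2(4k+4\gamma)\rceil}.
\]
\end{theorem}
\end{framed}
\begin{proof}
See Appendix \ref{pf-stretchlower}.
\end{proof}

If $\gamma=O(kN^{1/k})$ and $k\le\log_2N/\log_2\log_2N$, the denominator is $O(k^{-1}\log N)$, and so $\alpha=\Omega(k)$. In this range the ratio in Theorem \ref{general} has the best possible order.

\section{Conclusion}

In low-dimensional networks with nearest-site routing, well-placed layers let the greedy heuristic approach the latency of a global mapping system, up to the client--resolver term. On uniform networks of bounded growth with bounded spill, the capacity that it needs is of the same order as that of any scheme with as many addresses.

The results are asymptotic. The constant in Theorem \ref{main} is large, and we do not claim that the construction is economical at the size of present deployments. We bound time-averaged load and backlog, and make no claim about instantaneous load or convergence. It would be interesting to find the right dependence on $\varepsilon$ and $D$, and to learn whether a local rule can match \eqref{entropy} when $k$ is much larger than $\log N$.

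\section{Appendix}

In the constructions we write $b=N^{1/k}$. Since $k\le\log_2N$, we have $b\ge2$.

\subsection{Proof of Lemma \ref{local}}\label{pf-local}

Drop the subscript $n$ and put $\hat S(t)=S(t-h)$. Note that $0\le S\le A_{\max}$. Hence $x$ stays positive, and under the logistic law it stays below $1$.

\textbf{Part (a).} Let $\Psi=\ln x$ under the logistic law, and $\Psi=\ln x+1-x$ under the capped law. In both cases $\ln x\le\Psi\le0$ and, almost everywhere,
\[
\dot\Psi=\beta(1-x)(\tau-\hat S).
\]
(At the cap, both sides vanish.) Therefore $\int_0^t(1-x)(\tau-\hat S)\le\beta^{-1}\ln(1/x(0))$. Now integrate
\[
(1-x)(\tau-m)\le(1-x)(\tau-\hat S)+(\hat S-m)^+,
\]
and use $\int_0^t(\hat S-m)^+\le\int_0^t(S-m)^+$.

\textbf{Part (b).} Put $Y=F^i_{ss}$, so that $Y\le S$ and $Y\le A_{\max}x$. Let $z=\ln(x/(1-x))$ under the logistic law, and $z=\ln x$ under the capped law. In both cases $x\le e^z$ and, almost everywhere,
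\[
-\beta A_{\max}\le\dot z\le\beta(\tau-\hat S).
\]
Put $z_0=\ln(\tau/A_{\max})-\beta hA_{\max}$ and $\Phi=(z-z_0)^+/\beta$. We claim that $\dot\Phi(t+h)\le\tau-Y(t)$ for almost every $t\ge0$.

If $z(t+h)>z_0$, then $\dot\Phi(t+h)\le\tau-S(t)\le\tau-Y(t)$. For almost every other $t$ we have $\dot\Phi(t+h)=0$. At such a time $z(t)\le z_0+\beta hA_{\max}$, so $Y(t)\le A_{\max}e^{z(t)}\le\tau$. This proves the claim.

Integration gives $\int_{t_0}^t(Y-\tau)\le\Phi(t_0+h)$. For $t_0=0$ this is a constant. Under the capped law $z\le0$, so it is at most $|z_0|/\beta$ for every $t_0$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{charge}}\label{pf-charge}

Fix a time, which we omit from the notation, and an optimal assignment $\pi$. Give the triple $(a,v,j)$ the weight $\pi_{av}q_j(w_a)$. The weighted sums of $d(u_a,p_j(u_a))$, $d(u_a,v)$ and $d(u_a,w_a)$ are $\LAT$, $\OPT$ and $\RES$, respectively.

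Write $u=u_a$ and $w=w_a$. By the triangle inequality and (C2),
\[
d(u,L_j)\le\alpha\,d(u,v)+(\alpha+1)\,d(u,w)+\mu\sum_{i<j}\Delta_{n_i(w)}\mathbf 1\bigl[v\in\Gamma_{n_i(w)}\bigr].
\]
Fix a node $n=(i,s)$. If $n_i(w)=n$, then $\sum_{j>i}q_j(w)\le1-x_n$. Also $\sum_a\sum_{v\in\Gamma_n}\pi_{av}\le T(\Gamma_n)\le Mm_n$. So the triples that pay the term $\Delta_n$ have total weight at most $Mm_n(1-x_n)$. Since $d(u,p_j(u))\le\chi\,d(u,L_j)$ and $\alpha+1\le2\alpha$, we obtain
\begin{equation}\label{first}
\LAT\le\chi\alpha(\OPT+2\,\RES)+\chi M\mu\sum_n\Delta_nm_n(1-x_n).
\end{equation}

Next consider the triples \emph{served} at $n=(i,s)$, that is, those with $j=i$ and $p_i(u_a)=s$. Their total weight is $S_n$. By (C1), those among them with $d(s,v)<\Delta_n/2$ have weight at most $m_n$. Each of the others satisfies $d(u_a,s)+d(u_a,v)\ge\Delta_n/2$. A triple is served at no more than one node, so
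\begin{equation}\label{second}
\sum_n\Delta_n(S_n-m_n)^+\le2(\LAT+\OPT).
\end{equation}

Inequalities \eqref{first} and \eqref{second} hold at every time. Apply Lemma \ref{local}(a) with $m=m_n$, multiply by $\theta\Delta_n/2$, sum over $n$, and use \eqref{second}. This gives
\[
\chi M\mu\sum_n\Delta_nm_n\int_0^t(1-x_n)\le\theta\int_0^t(\LAT+\OPT)+\frac\theta2\sum_n\frac{\Delta_n}{\beta_n}\ln\frac1{x_n(0)}.
\]
Substituting into the integral of \eqref{first} yields
\[
(1-\theta)\int_0^t\LAT\le(\chi\alpha+\theta)\int_0^t(\OPT+2\,\RES)+O(1).
\]
The additive constant depends on neither the demand nor the delays. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}\label{pf-main}

Put
\[
\theta=\frac\varepsilon{10},\qquad K=\frac{2\chi^2}\theta,\qquad M=(32K^2)^D,\qquad \bar m_i=2Wb^{\,i-k}\quad(1\le i\le k).
\]
We construct layers $L_i$ and anchor sets $P_2\supseteq\dots\supseteq P_{k+1}=\{o\}$, with $P_i\subseteq L_i$, that have three properties.
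\begin{itemize}
\item[(R1)] $T\bigl(B^\circ(y,d(y,P_{i+1})/2)\bigr)\le\bar m_i$ for every site $y$ and $1\le i\le k$.
\item[(R2)] If $z,z'\in P_i$ are at distance $\ell>0$, then every site $v$ with $d(v,z)\le K\ell$ has $d(v,L_i)\le\ell/K$.
\item[(R3)] $|L_i|\le\Lambda b^{\,k+1-i}$ for $1\le i\le k$, where $\Lambda=4M$.
\end{itemize}
Steps 3--5 use only these properties and the bound on the dimension.

\textbf{Step 1 [anchors].} Fix $1\le i<k$. For a site $y$, let $g(y)$ be the least $r\ge0$ with $T(B(y,r))>\bar m_i$. It exists because $T_o=\infty$, and $g(o)=0$. Scan the sites in nondecreasing order of $g$, starting with $o$. Keep $y$ if $B(y,g(y))$ is disjoint from the balls of the sites already kept. Call the resulting set $Q_{i+1}$.

Every site $y$ lies within $2g(y)$ of $Q_{i+1}$. The kept balls other than $\{o\}$ are disjoint, avoid $o$, and each have capacity above $\bar m_i$. There are thus at most $W/\bar m_i=b^{\,k-i}/2$ of them.

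Let $Q_{k+1}=\{o\}$ and $P_i=\bigcup_{j\ge i}Q_j$. Since $b\ge2$,
\[
|P_i|\le1+\frac12\sum_{l=1}^{k+1-i}b^{\,l}\le b^{\,k+1-i}.
\]
For $i<k$, (R1) follows from $d(y,P_{i+1})/2\le g(y)$ and the minimality of $g(y)$. For $i=k$, the ball in (R1) avoids $o$, so its capacity is at most $W$.

\textbf{Step 2 [layers].} Let $P$ be a nonempty set of sites. Order it by farthest-first traversal: after an arbitrary first point, always choose a point farthest from those already chosen. Let $r_y$ be the distance from $y$ to its predecessors, with $r_y=\infty$ for the first point. These radii are nonincreasing along the order.

For each $y\in P$ except the first, choose a maximal subset of $B(y,(3K+4)r_y)$ whose pairwise distances exceed $r_y/(2K)$. It has at most $(8K(3K+4))^D\le M$ points. Let $\cl(P)$ be the union of $P$ and these subsets. Then $|\cl(P)|\le2M|P|$.

Suppose that $z,z'\in P$ are at distance $\ell>0$. The points with $r_y\ge\ell/3$ form an initial segment of the order, and every point of $P$ is at distance less than $\ell/3$ from this segment. Take points of the segment nearest to $z$ and to $z'$. They are distinct and less than $5\ell/3$ apart. The later of the two, $y$, therefore satisfies
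\[
\ell/3\le r_y<5\ell/3,\qquad d(y,z)<4\ell/3.
\]
If a site $v$ has $d(v,z)\le K\ell$, then $d(v,y)\le(3K+4)r_y$. By maximality, $d(v,\cl(P))\le r_y/(2K)\le\ell/K$.

Define $L_1=V$ and $L_i=\bigcup_{j\ge i}\cl(P_j)$ for $i\ge2$. These sets are nested, and $L_{k+1}=\{o\}$. We have just proved (R2). Property (R3) follows from $|L_1|=b^k$ and $|L_i|\le2M\sum_{j\ge i}b^{\,k+1-j}\le4Mb^{\,k+1-i}$.

\textbf{Step 3 [condition (C1)].} For a node $n=(i,s)$ put $m_n=\bar m_i$, $\Delta_n=d(s,P_{i+1})$ and
\[
\Gamma_n=\bigl\{v\in V:\ d(s,v)<K\min\bigl(\Delta_n,\ d(v,P_{i+1})\bigr)\bigr\}.
\]
The second half of (C1) is (R1) with $y=s$. For the first half we may assume $\Delta_n>0$, since $\Gamma_n$ is empty otherwise. Every $v\in\Gamma_n$ satisfies
\[
\Delta_n\le d(s,v)+d(v,P_{i+1})<(K+1)\,d(v,P_{i+1}).
\]
The set $\Gamma_n$ has diameter at most $2K\Delta_n$. It is therefore a union of at most $(8K(K+1))^D\le M$ sets of diameter at most $\Delta_n/(2K+2)$. If $v$ belongs to one of these sets, that set lies in $B^\circ(v,d(v,P_{i+1})/2)$. By (R1) its capacity is at most $\bar m_i$. Hence $T(\Gamma_n)\le Mm_n$.

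\textbf{Step 4 [condition (C2)].} We prove (C2) with $\alpha=\chi/(1-3\theta)$ and $\mu=\chi/\theta$. Fix $w,v,j$, and write
\[
\lambda=d(w,L_j),\qquad r=d(w,v),\qquad \zeta=\theta\lambda/\chi.
\]
Note that $\mu\zeta=\lambda$ and $K\zeta=2\chi\lambda$. There is nothing to prove unless
\begin{equation}\label{far}
\chi r<(1-3\theta)\lambda.
\end{equation}
Assume \eqref{far}. It is enough to find $i<j$ with $v\in\Gamma_{n_i(w)}$ and $\Delta_{n_i(w)}>\zeta$.

We have $d(v,L_1)=0$ and $d(v,L_j)\ge\lambda-r>\zeta$. Let $j_0$ be the least index with $d(v,L_{j_0})>\zeta$. Then $2\le j_0\le j$. For each $i\in\{j_0-1,\,j-1\}$ we have $P_{i+1}\subseteq L_{j_0}$, and so
\[
d(v,P_{i+1})>\zeta,\qquad d(p_i(w),v)\le\chi\lambda+r<K\zeta.
\]
If $\Delta_{n_i(w)}>\zeta$ for one of these indices, then $v\in\Gamma_{n_i(w)}$ and we are done.

Otherwise there is an anchor $z\in P_{j_0}$ within $\zeta$ of $p_{j_0-1}(w)$, and an anchor $z'\in P_j\subseteq P_{j_0}$ within $\zeta$ of $p_{j-1}(w)$. The choice of $j_0$ gives $d(w,L_{j_0-1})\le r+\zeta$. By \eqref{far},
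\[
d(w,z)\le\chi(r+\zeta)+\zeta\le\chi r+2\theta\lambda<(1-\theta)\lambda.
\]
Since $z'\in L_j$, we also have $\lambda\le d(w,z')\le(\chi+\theta)\lambda$. Thus $\ell=d(z,z')$ satisfies $\theta\lambda<\ell<2\chi\lambda$. Moreover $d(v,z)\le r+d(w,z)<2\lambda<K\ell$. Now (R2) gives $d(v,L_{j_0})\le\ell/K<\zeta$, which contradicts the choice of $j_0$.

\textbf{Step 5 [latency and capacity].} Choose the set-points as in Lemma \ref{charge}. They do not depend on the routing maps. Since $\theta\le1/10$, the competitive ratio is
\[
\frac{\chi^2/(1-3\theta)+\theta}{1-\theta}\le\chi^2(1+10\theta)=(1+\varepsilon)\chi^2.
\]
By (R3),
\begin{equation}\label{total}
\sum_n\tau_n=\Bigl(1+\frac{2\chi^2M}{\theta^2}\Bigr)\sum_{i=1}^k|L_i|\,\bar m_i\le\Bigl(1+\frac{2\chi^2M}{\theta^2}\Bigr)\,2\Lambda\,kbW.
\end{equation}
The coefficient of $kbW$ is $(2\chi/\varepsilon)^{O(D+1)}$. Lemma \ref{load} completes the proof. \hfill$\blacksquare$

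\subsection{Proof of Theorem \ref{growth}}\label{pf-growth}

Keep $\theta,K,M,\bar m_i$ from Appendix \ref{pf-main}, with $D=O(\log\kappa)$. Implied constants depend only on $\kappa,\chi,\varepsilon$. We replace Steps 1 and 2 by a construction with well-spaced layers.

\textbf{Nets.} For $1\le i\le k$, let $g_i(y)$ be the least $r\ge0$ with $|B(y,r)|\ge b^{\,i-1}$. Then $g_1=0$, $g_i\le g_{i+1}$, and $|g_i(y)-g_i(y')|\le d(y,y')$. The growth condition gives $|B(y,g_i(y))|\le\kappa b^{\,i-1}$.

For $0<\eta\le1$ put $U^\eta_{k+1}=\{o\}$. Obtain $U^\eta_i$ from $U^\eta_{i+1}$ by repeatedly adding a site $y$ whose distance to the current set exceeds $\eta g_i(y)$, until there is none. Then $d(y,U^\eta_i)\le\eta g_i(y)$ for every site $y$. In particular $U^\eta_1=V$.

If $z,z'\in U_i^\eta$ are distinct and $z$ was added later, then $d(z,z')>\eta g_i(z)$. Since $g_i(z')\le g_i(z)+d(z,z')$, it follows that
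\begin{equation}\label{sep}
\eta\max\bigl(g_i(z),g_i(z')\bigr)<2\,d(z,z').
\end{equation}
Hence the balls $B(z,\eta g_i(z)/4)$, for $z\in U^\eta_i$, are disjoint. Each contains at least $\kappa^{-\lceil\log_2(4/\eta)\rceil}b^{\,i-1}$ sites.

\textbf{Layers.} Let $\eta=1/(K(K+2))$, $P_i=U^1_i$ and $L_i=U^1_i\cup U^\eta_i$. Counting the disjoint balls gives (R3) with $\Lambda=O(1)$.

The ball in (R1) avoids $o$. It contains fewer than $b^{\,i}$ sites: for $i<k$ because $d(y,P_{i+1})\le g_{i+1}(y)$, and for $i=k$ because $b^k=N$. As $N\le2W$, we have $b^{\,i}\le\bar m_i$, which proves (R1).

In the situation of (R2), inequality \eqref{sep} for $U_i^1$ gives $g_i(z)<2\ell$. So $g_i(v)\le(K+2)\ell$ and $d(v,L_i)\le\eta g_i(v)\le\ell/K$.

Steps 3--5 now give the competitive ratio, and \eqref{total} gives $\sum_n\tau_n=O(kbW)$.

\textbf{Envelope.} Write $\rk(s,s')=|B(s,d(s,s'))|$. Take a class with $y,\delta$ as in the definition of $\nu$-local resolvers, and put $r=\max(\delta,g_i(y))$. The sites $s=p_i(w_a)$ and $s'=p_i(u_a)$ both lie within $\delta+\chi(\delta+g_i(y))\le3\chi r$ of $y$. Hence $B(s,d(s,s'))\subseteq B(y,9\chi r)$. Since $|B(y,r)|\le\kappa\nu b^{\,i-1}$, we get
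\[
\rk(s,s')\le J_i:=\kappa^{1+\lceil\log_2(9\chi)\rceil}\,\nu\,b^{\,i-1}.
\]
Let $E^i_{ss'}=1/\rho$ if $\rk(s,s')\le J_i$, and $E^i_{ss'}=0$ otherwise. A trajectory with $\nu$-local resolvers and self-correlations at least $\rho$ respects this envelope.

For fixed $s$, the sites $s'$ with $\rk(s,s')\le J_i$ form a ball $B(s,r')$ of at most $J_i$ sites. Suppose that it contains two or more points of $U_i^\eta$. By \eqref{sep}, the disjoint balls around these points have radii less than $r'$. They thus lie in $B(s,2r')$, which has at most $\kappa J_i$ sites. So $B(s,r')$ contains $O(\nu)$ points of $U_i^\eta$, and likewise of $U_i^1$. Therefore $\sigma=O(\nu/\rho)$, and Lemma \ref{load} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{general}}\label{pf-general}

We sample the layers as in \cite{tz}. For $2\le i\le k$, let $L_i$ contain $o$, and each other site of $L_{i-1}$ independently with probability $1/b$. For $n=(i,s)$ put
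\[
\Delta_n=d(s,L_{i+1}),\qquad
\Gamma_n=\begin{cases}\{v\in V:\ d(v,s)<d(v,L_{i+1})\},&i<k,\\ V\setminus\{o\},&i=k,\end{cases}
\]
and $m_n=T(\Gamma_n)+W/N$. No $\Gamma_n$ contains $o$.

Fix $v$ and $i<k$, condition on $L_i$, and order $L_i$ by distance from $v$. Every $s$ with $v\in\Gamma_{(i,s)}$ precedes the first member of $L_{i+1}$. The expected number of such $s$ is thus at most $b-1$. Also $\mathbb E|L_k|\le b+1$, and there are at most $kN$ nodes. Hence
\[
\mathbb E\sum_nm_n\le\bigl((k-1)(b-1)+(b+1)+k\bigr)W=(kb+2)W\le2kbW.
\]
Fix layers for which $\sum_nm_n\le2kbW$.

If $v\notin\Gamma_n$, then $d(v,L_{i+1})\le d(v,s)$, and so $\Delta_n\le2d(s,v)$. Thus $B^\circ(s,\Delta_n/2)\subseteq\Gamma_n$, and (C1) holds with $M=1$.

For (C2), let $r=d(w,v)$. If $v=o$, then $d(w,L_j)\le r$ for all $j$. Let $v\ne o$. We have $d(w,L_1)\le r$, and always
\[
d(w,L_{i+1})\le d(w,L_i)+\Delta_{n_i(w)}.
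\]
When $v\notin\Gamma_{n_i(w)}$ we use instead
\[
d(w,L_{i+1})\le r+d(v,p_i(w))\le d(w,L_i)+2r.
\]
This second case occurs only for $i<k$. Summing over $i<j$ gives (C2) with $\alpha=2k-1$ and $\mu=1$.

Apply Lemma \ref{charge} with $\chi=1$ and $\theta=\varepsilon/3$. The ratio is at most $\alpha(1+\theta)/(1-\theta)\le(1+\varepsilon)\alpha$, and $\sum_n\tau_n\le(1+6/\varepsilon)\,2kbW\le14kbW/\varepsilon$. Lemma \ref{load} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{caplower}}\label{pf-caplower}

Put $H=\kappa^{\lceil\log_2(2\alpha)\rceil}$, so that $G=2H\kappa\gamma$. As before, $\rk(u,s)=|B(u,d(u,s))|$. For a fixed site $s$ and any $y>0$, at most $y$ sites $u$ have $\rk(s,u)\le y$. Also $B(s,d(s,u))\subseteq B(u,2d(s,u))$, so
\begin{equation}\label{sym}
\rk(s,u)\le\kappa\,\rk(u,s).
\end{equation}

\textbf{One client.} Fix a site $u\neq o$ and $0<r\le d(u,o)$. Place demand $m=|B(u,r/(2\alpha))|\ge|B(u,r)|/H$ at $u$, and none elsewhere. Then $\OPT\le mr/(2\alpha)$, so the system has a split of latency at most $mr/2$. At least half of the demand is served at distance less than $r$, and hence not at $o$. Therefore
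\begin{equation}\label{near}
2H\sum_{s\in\Pi(u):\ d(u,s)<r}c(s)\ge|B(u,r)|.
\end{equation}

Let $s_1,\dots,s_l$ be the members of $\Pi(u)$ that are closer to $u$ than $o$ is, in order of distance. Put $Z_j=1+2H\sum_{i\le j}c(s_i)$. By \eqref{near}, $Z_{j-1}\ge\rk(u,s_j)$ for every $j$; when $s_j=u$ this holds because the rank is $1$. Likewise $Z_l\ge\rk(u,o)$. Define $\xi(u,s)=2Hc(s)/\rk(u,s)$. Then $Z_j/Z_{j-1}\le1+\xi(u,s_j)$, and so
\begin{equation}\label{chain}
\ln\rk(u,o)\le\sum_{s\in\Pi(u)}\ln\bigl(1+\xi(u,s)\bigr).
\end{equation}
This also holds trivially for $u=o$.

\textbf{All clients.} Sum \eqref{chain} over $u\in V$. By \eqref{sym}, the left side is at least
\[
\sum_u\ln\frac{\rk(o,u)}\kappa\ge\ln N!-N\ln\kappa\ge N\ln\frac N{e\kappa}.
\]
This is positive, so $\gamma>0$.

For $t>0$, count the pairs $(u,s)$ with $s\in\Pi(u)$ and $\xi(u,s)>t$. There are at most $kN$. Each has $\rk(s,u)\le2H\kappa c(s)/t$ by \eqref{sym}, so there are also at most $\sum_s2H\kappa c(s)/t\le NG/t$. The sum of the right sides of \eqref{chain} is therefore at most
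\[
N\int_0^\infty\frac{\min(k,G/t)}{1+t}\,dt=N\Bigl[k\ln\Bigl(1+\frac Gk\Bigr)+G\ln\Bigl(1+\frac kG\Bigr)\Bigr].
\]
This proves \eqref{entropy}.

\textbf{Consequences.} Put $y=G/k$ and $\varphi(y)=\ln(1+y)+y\ln(1+1/y)$. Then $\varphi(y)\ge k^{-1}\ln(N/(e\kappa))$. If $k\le\log_2N$, the right side is at least $(\ln2)/2$. Since $\varphi(y)\to0$ as $y\to0$, we get $y\ge y_0$ for an absolute constant $y_0>0$. From $\varphi(y)\le\ln(1+y)+1$ we also get $1+y\ge N^{1/k}/(e^2\kappa)$. Hence
\[
G\ge\frac{y_0}{1+y_0}\cdot\frac{kN^{1/k}}{e^2\kappa}.
\]
Finally, if $\gamma$ is bounded, raise the capacities so that $G$ equals a constant. Then \eqref{entropy} gives $G+G\ln(1+k/G)\ge\ln(N/(e\kappa))$, and so $k=N^{\Omega(1)}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{stretchlower}}\label{pf-stretchlower}

Take the words in $\{1,\dots,16\}^p$ as sites of unit capacity, with the Hamming metric. Put $o$ at distance $p$ from all of them. Then $W=16^p$. Let $r=\lceil\log_2(4k+4\gamma)\rceil$, and suppose for a contradiction that $2\alpha r\le p/16$. In particular $r\le p$.

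Choose a uniformly random set $I$ of $r$ coordinates, and a uniformly random word $\omega$ on $I$. Place demand $16^r$ at every site that equals $\omega$ on $I$. The total demand is $W$. Each such site can send one unit to every word that agrees with it outside $I$, and these sets of words are disjoint. So $\OPT\le rW$. The system must then serve at least $W/2$ of the demand at distance less than $2\alpha r\le p/16$. Call this the \emph{near} traffic. None of it goes to $o$.

Call a word $u$ \emph{bad} if some $s\in\Pi(u)$ with $d(u,s)\le p/16$ differs from $u$ in at least $r/2$ coordinates of $I$. Generate $I$ as a random ordered list without repetition. For fixed $u$ and $s$, any given $\lceil r/2\rceil$ entries of the list are all coordinates of disagreement with probability at most $16^{-r/2}$. A union bound shows that $u$ is bad with probability at most $k\,2^r16^{-r/2}=k2^{-r}$. Given $I$, the expected demand at $u$ is $1$. The expected demand at bad sites is therefore at most $k2^{-r}W$.

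Let $Z$ be the set of words that agree with $\omega$ in at least $r/2$ coordinates of $I$. A fixed word lies in $Z$ with probability at most $2^r16^{-r/2}=2^{-r}$. The expected capacity of $Z$ is thus at most $\gamma2^{-r}W$.

All near traffic either starts at a bad site or is served in $Z$. Taking expectations gives
\[
\frac W2\le(k+\gamma)2^{-r}W\le\frac W4,
\]
a contradiction. \hfill$\blacksquare$

\end{document}
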